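\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eq}[1]{(\ref{#1})}
\newcommand{\nmax}{{n_{\max}}}
\newcommand{\eps}{\epsilon}
\newcommand{\pat}{\partial}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\large\bf A Lee--Yang Theorem and Exponential Screening\\
for a Multi-Component Coulomb Gas in the Plane at $\beta=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two-dimensional Coulomb gas of positive integer charges at inverse temperature $\beta=2$ and fixed total charge. For charges $1$ and $2$, in arbitrary external fields, we prove that all zeros of the partition function in the fugacity of the double charges are real and negative. In a neutralizing background this mixture interpolates between the Ginibre ensemble and the one-component plasma at $\beta=8$. We show that it is a conducting fluid at every composition in which unit charges have positive density. The free energy is analytic, the bulk limit is universal, all truncated correlations decay exponentially, and the screening sum rules hold. On the sphere the free energy has a complete finite-size expansion with the predicted universal logarithm. The fluid persists when finitely many higher charges are added with small fugacities. For the pure $\beta=8$ plasma we do not prove decay of correlations, but we obtain an explicit convergent series for its free energy.
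\end{abstract}

\section{Introduction and Summary}

Over a wide range of temperatures the classical two-dimensional Coulomb gas is expected to be a conducting fluid. Its free energy should be analytic, and its correlations should decay exponentially and obey screening sum rules \cite{Martin}. For the one-component plasma at $\beta=2$ the correlations are known exactly \cite{Ginibre}. Cluster expansions give Debye screening for Coulomb systems at weak coupling \cite{Debye}. Recently Boursier and Lebl\'e \cite{BL} proved exponential decay of correlations and uniqueness of the Gibbs state for the one-component plasma with $0<\beta\le2$. Much less is known at stronger coupling.

One can increase the coupling by keeping $\beta=2$ and giving some particles a multiple of the unit charge. Jokela, J\"arvinen and Keski-Vakkuri \cite{JJK} studied this mixture on a circle. They expressed its partition function through confluent Vandermonde determinants, and through differential operators acting on Toeplitz determinants. They left open the thermodynamic limit, the question of phase transitions, and the analytic properties of the partition function. Berezin integral formulas were later found in \cite{Sinclair}. Charges $1$ and $2$ on a line or a circle at $\beta=1$ form a Pfaffian ensemble, whose zeros are explicit and real \cite{solvable}. In the plane the macroscopic equilibrium of mixtures has been studied \cite{GPT}, but no exact solution is available. Indeed, the gas of double charges alone is the one-component plasma at $\beta=8$, which describes the Laughlin state at filling $1/4$ \cite{Laughlin}.

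In this paper we answer the questions of \cite{JJK} for charges $1$ and $2$ at $\beta=2$, with the particles free to move in two dimensions. We first prove a Lee--Yang theorem valid in any external field, including confinement to a circle (Theorem~\ref{thmLY}). We then prove that the mixture is a screening fluid at every fugacity of the double charges, also when dilute higher charges are present (Theorem~\ref{thmplane}). On the sphere we obtain the free energy to all orders in the size, with the universal logarithm predicted by Jancovici, Manificat and Pisani \cite{JMP} (Theorem~\ref{thmsphere}). Finally we show that every intermediate composition is reached, so that the binary mixture never demixes, and that its zeros determine the free energy of the $\beta=8$ plasma (Theorem~\ref{thmbinary}).

The main observation is that a double charge acts on the determinant in the way a dimer acts in the theorem of Heilmann and Lieb \cite{HL}. Our proof of this uses a standard argument for stable polynomials \cite{stable}. Related Lee--Yang theorems were recently found for lattice fermions \cite{RMZT} and for Gutzwiller projections of free-fermion states \cite{Gutz}, in the latter case with consequences for analyticity and correlations. We also borrow the contraction method of Asano and Ruelle \cite{AR}, and the principle that absence of zeros implies clustering \cite{PL}. The main technical step is Proposition~\ref{propzero}. It shows that the absence of zeros survives small complex changes of both the fugacities and the propagator, uniformly in the volume.

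Our analysis has three restrictions. It is confined to $\beta=2$. Charges larger than $2$ must have small fugacities. Our bound on the correlation length is not uniform as the unit charges disappear, so we do not prove clustering for the pure $\beta=8$ plasma.

Section~\ref{secsetup} defines the model and states the results. Section~\ref{seczeros} proves the Lee--Yang theorem. Section~\ref{secfunctional} develops a local generating functional, which section~\ref{secgeom} applies to the plane and the sphere. Section~\ref{secexample} works out the binary mixture. General potentials, sum rules and two bounds on the zeros are treated in the appendices.

\section{Setup and results}\label{secsetup}

Fix $\nmax\ge2$. A particle is a pair $p=(x,n)$, with position $x\in\mathbb C$ and charge $n\in\{1,\dots,\nmax\}$. The interaction energy is $-\sum_{i<j}n_in_j\log|x_i-x_j|$. Fugacities and external fields are contained in measures $\mu=(\mu_1,\dots,\mu_\nmax)$. At $\beta=2$ and total charge $M$ the partition function is
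\be\label{ZM}
 Z_M(\mu)=\sum_{N}\frac1{N!}\sum_{n_1+\dots+n_N=M}\int\prod_{i<j}|x_i-x_j|^{2n_in_j}\prod_{i=1}^N\mu_{n_i}(dx_i)\ .
\ee

\begin{theorem}\label{thmLY}
Let $\nmax=2$. Let $\mu_1,\mu_2$ be positive measures on $\mathbb C$ such that $Z_M(\mu_1,0)>0$, and such that $Z_M(\mu_1,\mu_2)$ and $\int(1+|x|^2)^{M-1}d\mu_1$ are finite. Then $Z_M(\psi\mu_1,\mu_2)\ne0$ for every bounded measurable function $\psi$ with $\inf\re\psi>0$. In particular, all zeros of the polynomial $\zeta\mapsto Z_M(\mu_1,\zeta\mu_2)$ are real and negative.
\end{theorem}

Write $dA$ for area divided by $\pi$, and $\Delta=\pat\bar\pat$. The gas in a real potential $V$ has
\be\label{muV}
 \mu_n=z_ne^{-nV}dA\ ,\qquad z_1=1\ ,\qquad z=(z_2,\dots,z_\nmax)\ .
\ee
Setting $z_1=1$ is no loss, since the total charge is fixed. The truncated correlation functions are
\be\label{rhoT}
 \rho^T_M(p_1,\dots,p_s)=\prod_{i=1}^s\frac{d\mu_{n_i}}{dA}(x_i)\;
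 \pat_{t_1}\cdots\pat_{t_s}\log Z_M\Big(\mu+\sum_it_i\delta_{p_i}\Big)\Big|_{t=0}\ .
\ee
Fix $b\ge1$. We call $V\in C^2(\mathbb C)$ \emph{admissible} for $M$ if $|\Delta V|\le b$ and $\int(1+|x|^2)^{M-1}e^{-V}dA<\infty$. Admissible potentials $V_M$ form a \emph{bulk sequence} if both $\Delta V_M$ and the density of the one-component gas ($z=0$) tend to $1$ locally uniformly. The basic example is the uniform background $V_M=|x|^2$, for which this density is $e^{-|x|^2}\sum_{k<M}|x|^{2k}/k!$.\footnote{Another example is $V_M(x)=MQ\big(x_0+x/\sqrt{M\Delta Q(x_0)}\big)$, where $Q$ is a smooth confining potential with bounded Laplacian, and $x_0$ is an interior point of the droplet with $\Delta Q(x_0)>0$. This is the bulk asymptotics of the Bergman kernel \cite{Bergman}.}

The next two theorems hold in the domain
\be\label{domain}
 \cU=\big\{z:\ \operatorname{dist}\big(z_2,[0,\infty)\big)<\eps_*\ ,\quad |z_n|<\eps_*\ \text{ for } n\ge3\big\}\ ,
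\ee
where $\eps_*>0$ depends only on $\nmax$ and $b$. There is no upper limit on $z_2$. Let $L(x_1,\dots,x_s)$ be the length of the shortest connected network containing the points $x_i$.

\begin{theorem}\label{thmplane}
{\rm(a)} For every $M$ and every admissible potential, $Z_M\neq0$ on $\cU$.

{\rm(b)} Along every bulk sequence, and for $z\in\cU$, the functions $\rho_M^T$ converge pointwise and locally boundedly. The limits $\rho^T$ do not depend on the sequence, are holomorphic in $z$, and are invariant under Euclidean motions. For $z$ in any compact subset of $\cU$ there are $c,m>0$ such that for all $s$
\be\label{decay}
 |\rho^T(p_1,\dots,p_s)|\le s!\,c^s\,e^{-mL(x_1,\dots,x_s)}\ .
\ee

{\rm(c)} Let $z\in\cU$ have nonnegative entries. Then the gas converges in law along every bulk sequence. The limit obeys the perfect screening and Stillinger--Lovett sum rules
\begin{align}
 \sum_nn\int\rho^T\big(p_1,\dots,p_s,(x,n)\big)\,dA(x)&=-(n_1+\dots+n_s)\,\rho^T(p_1,\dots,p_s)\ ,\label{neutral}\\
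 \int|x|^2S(x)\,dA(x)&=-1\ ,\label{SL}
\end{align}
where $S(x)=\sum_{n,n'}nn'\rho^T((0,n),(x,n'))$. As $R\to\infty$, the charge in a disc of radius $R$ is asymptotically normal, with variance $\kappa R+o(R)$ and $\kappa>0$.
\end{theorem}

Next put the gas on a sphere of diameter $\sqrt M$ in $\mathbb R^3$, so that $\int dA=M$. Let $\cZ_M(z)$ be \eq{ZM} with chordal distances and $\mu_n=z_ndA$, multiplied by $(e/M)^{M^2/2}$. This factor is the Boltzmann weight of the uniform neutralizing background.

\begin{theorem}\label{thmsphere}
There are holomorphic functions $P,P_0,P_1,\dots$ on $\cU$ such that for every $J$, locally uniformly in $\cU$,
\be\label{expansion}
 \log\cZ_M(z)=MP(z)-\frac16\log M+\sum_{j=0}^{J-1}\frac{P_j(z)}{M^j}+O(M^{-J})\ .
\ee
The truncated correlation functions on the sphere obey \eq{decay} uniformly for large $M$. In stereographic coordinates they converge to the functions $\rho^T$ of Theorem~\ref{thmplane}.
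\end{theorem}

For $\nmax=2$ write $\zeta=z_2$. The canonical partition function $\cZ_{\rm C}(N_1,N_2)$ is the coefficient of $\zeta^{N_2}$ in $\cZ_{N_1+2N_2}$.

\begin{theorem}\label{thmbinary}
Let $\nmax=2$. There is a positive measure $\sigma$ of mass $1/2$ on $(0,8]$ such that
\be\label{Psigma}
 P(\zeta)=\tfrac12\log2\pi+\int\log(1+\zeta\lambda)\,d\sigma(\lambda)\ .
\ee
The density $\rho_2(\zeta)=\zeta P'(\zeta)$ of double charges maps $(0,\infty)$ onto $(0,\frac12)$, and $\chi=\zeta\rho_2'>0$. If $N_1+2N_2=M\to\infty$, and $\rho=N_2/M=\rho_2(\zeta)$ stays in a compact subset of $(0,\frac12)$, then
\be\label{canonical}
 \log\cZ_{\rm C}(N_1,N_2)=-Mf(\rho)-\tfrac23\log M+P_0(\zeta)-\tfrac12\log(2\pi\chi)+o(1)\ .
\ee
Here $f(\rho)=\rho\log\zeta-P(\zeta)$ is real analytic on $(0,\frac12)$, with $f''=1/\chi>0$. For the gas of double charges alone,
\be\label{beta8}
 \lim_{N\to\infty}\frac{\log\cZ_{\rm C}(0,N)}{2N}
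 =\frac12\log4\pi-\sum_{k=1}^\infty\frac2k\int T_k\Big(1-\frac\lambda4\Big)\,d\sigma(\lambda)\ ,
\ee
where $T_k$ are the Chebyshev polynomials. The moments of $\sigma$ are the finite sums of Gaussian integrals \eq{moments}.
\end{theorem}

Below, $c$ denotes positive constants that do not depend on $M$ and may change from line to line.

\section{Zeros and confluent Vandermonde determinants}\label{seczeros}

Let $G$ be a variable operator on a finite-dimensional Hilbert space, and let $\pat_E$ be the derivative in the direction $E$. Let $\cF$ be the span of $\det G$ and all its derivatives. The determinant is affine along directions of rank one, so $\pat_E^2=0$ on $\cF$ when $E$ has rank at most one. For any vectors $f_i,g_i$,
\be\label{gram}
 \pat_{f_1g_1^*}\cdots\pat_{f_sg_s^*}\det G\,\big|_{G=I}=\det\big[g_i^*f_j\big]_{i,j=1}^s\ .
\ee
The modulus of the right side is at most $\prod_i\|f_i\|\,\|g_i\|$.

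Let $\cP_M\subset L^2(\mu_1)$ be the space of polynomials of degree less than $M$. Define $v_{x,j}\in\cP_M$ by $v_{x,j}^*f=f^{(j)}(x)/j!$. As in \cite{JJK}, we create a charge $n$ by a differential operator of order $n$,
\be\label{Dxn}
 D_{x,n}=\prod_{j=0}^{n-1}\pat_{v_{x,j}v_{x,j}^*}\ .
\ee
By \eq{gram}, a linear substitution among the $n$ vectors multiplies $D_{x,n}$, acting on $\cF$, by the squared modulus of the determinant of the substitution.

If $n_1+\dots+n_N=M$, then $\prod_iD_{x_i,n_i}\det G$ is a constant, the Gram determinant of the $M$ vectors involved. The Gram determinant of the monomials $1,x,\dots,x^{M-1}$ is $Z_M^0=Z_M(\mu_1,0,\dots,0)$. The confluent Vandermonde formula \cite{JJK} therefore gives
\[
 \prod_iD_{x_i,n_i}\det G=\frac1{Z_M^0}\prod_{i<j}|x_i-x_j|^{2n_in_j}\ .
\]
Hence $Z_M(\mu)/Z^0_M=\exp\big(\sum_n\int D_{x,n}d\mu_n\big)\det G|_{G=0}$. The factor with $n=1$ translates $G$. If $\psi$ is bounded and $\mu'$ is a compactly supported complex measure on particles of any charges, we get
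\be\label{rep}
 \frac{Z_M(\psi\mu_1+\mu')}{Z_M^0}=\exp\Big(\int D_p\,d\mu'(p)\Big)\det G\,\Big|_{G=G_\psi}\ ,\qquad
 G_\psi=\int\psi(x)\,v_{x,0}v_{x,0}^*\,d\mu_1\ .
\ee
For $\psi=1$ we have $G_\psi=I$.

\begin{lemma}\label{lemhalf}
Let $\omega=\int\pat_{uu^*}\pat_{vv^*}\,d\nu(u,v)$, where $\nu$ is a finite positive measure on a bounded set of pairs of vectors. Then $e^\omega\det G\ne0$ whenever $G+G^*>0$.
\end{lemma}

\begin{proof}
Call a polynomial stable if it has no zeros with $G+G^*>0$. The determinant is stable. Let $F$ be stable, $G+G^*>0$ and $E\ge0$. The zeros $s_k$ of $s\mapsto F(G+sE)$ have $\re s_k<0$. So $\pat_EF/F=-\sum_k1/s_k$ either vanishes or has positive real part, and $(1\pm i\pat_E)F$ is stable.

Take $E=\sqrt{t/2}\,(uu^*+vv^*)$ with $t\ge0$. On $\cF$ we have
\[
 \exp(t\,\pat_{uu^*}\pat_{vv^*})=1+\pat_E^2=(1+i\pat_E)(1-i\pat_E)\ .
\]
This proves the lemma when $\nu$ has finite support. In general $e^\omega\det G$ is a limit of such polynomials. Its top-degree part is $\det G$, so it is not identically zero, and Hurwitz's theorem applies.
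\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLY}]
Let $\mu_2$ have compact support. By \eq{rep} and Lemma~\ref{lemhalf}, the polynomial $t\mapsto Z_M((\psi+t)\mu_1,\mu_2)$ has no zeros with $\re t>-\inf\re\psi$. Its leading coefficient is $Z_M^0$. Dominated convergence and Hurwitz's theorem extend this to general $\mu_2$. Finally, $Z_M(t\mu_1,\mu_2)=t^MZ_M(\mu_1,t^{-2}\mu_2)$, and $t\mapsto t^{-2}$ maps the right half-plane onto $\mathbb C\setminus(-\infty,0]$.
\end{proof}

For higher charges we use the following form of the Asano--Ruelle contraction.

\begin{lemma}\label{lemcontr}
For $\alpha$ in a finite set, let $E_\alpha=\sum_{j=1}^{n_\alpha}E_{\alpha j}$, where each $E_{\alpha j}$ has rank at most one, and let $D_\alpha=\prod_j\pat_{E_{\alpha j}}$. Suppose that $F\in\cF$, and that $F(I+\sum s_\alpha E_\alpha)\ne0$ whenever all $|s_\alpha|\le|\gamma_\alpha|^{1/n_\alpha}$. Then $\exp(\sum\gamma_\alpha D_\alpha)F$ does not vanish at $I$.
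\end{lemma}

\begin{proof}
Fix all variables except one, $s_\alpha$. We get a polynomial of degree at most $n_\alpha$, with constant term $F$ and coefficient $D_\alpha F$ of $s_\alpha^{n_\alpha}$. If $D_\alpha F\neq0$, the product of its roots has modulus $|F/D_\alpha F|$. In either case $|\gamma_\alpha D_\alpha F|<|F|$. Thus $e^{\gamma_\alpha D_\alpha}F=(1+\gamma_\alpha D_\alpha)F$ satisfies the hypothesis in the remaining variables, and we iterate.
\end{proof}

\section{A local generating functional}\label{secfunctional}

To get estimates uniform in the volume, we divide space into cells and describe a holomorphic function by its Taylor coefficients in each cell.

Let $\mathcal A$ be a countable set of cells. Let $\mathcal K$ be the Hilbert space with orthonormal basis $e_{a,k}$, where $a\in\mathcal A$ and $k\ge0$. A function $g(\xi)=\sum g_k\xi^k$ in cell $a$ is encoded by $\hat g=\sum2^kg_ke_{a,k}$. Then
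\be\label{encode}
 \|\hat g\|^2=\int_0^{2\pi}|g(2e^{i\theta})|^2\frac{d\theta}{2\pi}\le\int_{|\xi|<3}|g|^2\,dA\ .
\ee
In this section a particle is a triple $p=(a,\xi,n)$ with $|\xi|\le1$. It carries vectors $u_{p,0},\dots,u_{p,n-1}$, supported in cell $a$ and defined by $u_{p,j}^*\hat g=g^{(j)}(\xi)/j!$. Their entries satisfy
\be\label{entries}
 |u_{p,j}^*e_{a,k}|\le2^{-k}\binom kj\le2^{\nmax}(3/4)^k\ .
\ee
For a bounded operator $C$ on $\mathcal K$ (the propagator) and a finite complex measure $\nu$ on particles, put
\be\label{Xi}
 W_C(p_1,\dots,p_N)=\det\big[u_{p_i,j}^*\,C\,u_{p_{i'},j'}\big]\ ,\qquad
 \Xi(C,\nu)=\sum_{N\ge0}\frac1{N!}\int W_C\,d\nu^N\ .
\ee
The series converges absolutely by the bound following \eq{gram}. Where $\Xi\ne0$, define
\[
 \varphi(p_1,\dots,p_s;C,\nu)=\pat_{t_1}\cdots\pat_{t_s}\log\Xi\Big(C,\nu+\sum_it_i\delta_{p_i}\Big)\Big|_{t=0}\ .
\]
Let $W_C^T$ be the sum of those terms in the permutation expansion of $W_C$ whose cycles connect all the particles. By the exponential formula, we have the Taylor series at $\tau=0$
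\be\label{mayer}
 \varphi(p_1,\dots,p_s;C,\tau\nu)=\sum_{N\ge0}\frac{\tau^N}{N!}\int W^T_C(p_1,\dots,p_s,q_1,\dots,q_N)\,d\nu^N(q)\ .
\ee
We write $\|\nu\|$ for the supremum over cells of the total variation of $\nu$ in one cell. The restriction of $\nu$ to a set $\Lambda$ of cells is $\nu_\Lambda$.

\begin{proposition}\label{propzero}
Given $B$, there are $\eps,c_1>0$, and for every $B'$ there is $\delta>0$, with the following property. Let $0\le C_0\le B$. Let $\nu_0$ be a finite positive measure on particles of charge $2$, with $\|\nu_0\|\le B'$. If $\|C-C_0\|\le2\delta$ and $\|\nu-\nu_0\|\le2\eps$, then
\be\label{phibound}
 \Xi(C,\nu)\ne0\qquad\text{and}\qquad|\varphi(p_1,\dots,p_s;C,\nu)|\le s!\,c_1^s\quad\text{for all } s\ge1\ .
\ee
\end{proposition}

\begin{proof}
\emph{Step 1.} We first keep only finitely many basis vectors of $\mathcal K$, and compress $C$, $C_0$ and the vectors $u_{p,j}$ accordingly. We show that $\Xi\neq0$ if $\|\nu-\nu_0\|\le4\eps$. Put $\theta=\sqrt{2\delta}$. Define maps from $\mathcal K$ to $\mathcal K\oplus\mathcal K$ by
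\[
 X_0u=Y_0u=(C_0^{1/2}u,0)\ ,\qquad X_1u=\big(0,\theta^{-2}(C-C_0)u\big)\ ,\qquad Y_1u=(0,u)\ .
\]
Then $\|X_1\|,\|Y_1\|\le1$. The maps $X=X_0+\theta X_1$ and $Y=Y_0+\theta Y_1$ satisfy $Y^*X=C$. By \eq{gram},
\[
 \Xi(C,\nu)=e^\omega\det G\,\big|_{G=I}\ ,\qquad\omega=\int\prod_j\pat_{(Xu_{p,j})(Yu_{p,j})^*}\,d\nu(p)\ .
\]
Let $\omega_0$ be the same expression formed with $X_0$, $Y_0$ and $\nu_0$. By Lemma~\ref{lemhalf}, $F=e^{\omega_0}\det G$ has no zeros in $\|G-I\|<1$.

Expand $\omega-\omega_0=\sum_\alpha\gamma_\alpha\prod_j\pat_{E_{\alpha j}}$, with
\[
 E_{\alpha j}=(X_{i_j}e_{a,k_j})(Y_{i'_j}e_{a,l_j})^*\ .
\]
The label $\alpha$ lists a cell $a$, a charge $n_\alpha$, and indices $i_j,i'_j\in\{0,1\}$ and $k_j,l_j\ge0$ for each of the $n_\alpha$ factors. If all $i_j,i_j'$ vanish, $\gamma_\alpha$ is an integral against $\nu-\nu_0$. Otherwise it is an integral against $\nu$, times a positive power of $\theta$. Given $\eps\le1$, choose $\delta$ so that $\theta(B'+4\eps)\le4\eps$. Then \eq{entries} gives
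\[
 |\gamma_\alpha|\le c\,\eps\,(3/4)^{\sum_j(k_j+l_j)}\ ,\qquad
 \sum_{\alpha\text{ in cell }a}n_\alpha|\gamma_\alpha|^{1/n_\alpha}\le c\,\eps^{1/\nmax}\ ,
\]
with $c$ depending only on $\nmax$.

Let $|s_\alpha|\le|\gamma_\alpha|^{1/n_\alpha}$. Then $\sum s_\alpha E_\alpha=\sum_{i,i'}X_iS_{ii'}Y_{i'}^*$, where each $S_{ii'}$ is block diagonal with respect to the cells, with blocks of norm at most $c\,\eps^{1/\nmax}$. Hence
\[
 \Big\|\sum_\alpha s_\alpha E_\alpha\Big\|\le c\,(1+\sqrt B)^2\eps^{1/\nmax}\ .
\]
Fix $\eps$ so that this is less than $1$. Lemma~\ref{lemcontr} gives $\Xi\ne0$.

\emph{Step 2.} Let $\|\nu-\nu_0\|\le3\eps$. For $\tau$ in a complex neighbourhood of $[0,1]$, the measure $\tau\nu$ is within $4\eps$ of $t\nu_0$ for some $t\in[0,1]$. So the truncated versions of $\Xi(C,\tau\nu)$ have no zeros there. They equal $1$ at $\tau=0$, and converge locally uniformly as the truncation is removed. Hurwitz's theorem gives $\Xi(C,\nu)\ne0$.

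\emph{Step 3.} Let $\|\nu-\nu_0\|\le2\eps$. Since $W_C$ vanishes when a particle is repeated, $\Pi(t)=\Xi(C,\nu+\sum t_i\delta_{p_i})$ is a polynomial of degree at most $s$. It has no zeros with all $|t_i|\le\eps/s$. Factoring it along complex lines through $0$ gives $|\log(\Pi(t)/\Pi(0))|\le s\log2$ when all $|t_i|\le\eps/(2s)$. By Cauchy's estimate, $|\varphi|\le s(2s/\eps)^s\le s!\,(4e/\eps)^s$.
\end{proof}

The freedom to vary $C$ yields exponential decay. Give each cell an address $r(a)\in\mathbb Z^3$, and put $d(a,a')=|r(a)-r(a')|_1$. In terms of the blocks of $C$, define
\[
 \|C\|_*=\sup_a\sum_{a'}e^{d(a,a')}\big(\|C_{aa'}\|+\|C_{a'a}\|\big)\ .
\]
Schur's test gives $\|C\|\le\|C\|_*$. Let $\ell(p_1,\dots,p_s)$ be the least number of edges in a connected subgraph of $\mathbb Z^3$ that contains the addresses of the particles.

\begin{proposition}\label{propdecay}
In the notation of Proposition~\ref{propzero}, suppose that $\|C_0\|_*\le B$, $\|C-C_0\|_*\le\delta$ and $\|\nu-\nu_0\|\le\eps$. There is $m>0$, depending only on $B$, $B'$ and $\nmax$, such that
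\be\label{tree}
 |\varphi(p_1,\dots,p_s;C,\nu)|\le s!\,c_1^s\,e^{-m\ell(p_1,\dots,p_s)}\ .
\ee
If $\Lambda$ contains all cells within $d$-distance $R$ of $p_1$, then also
\be\label{locality}
 |\varphi(p_1,\dots,p_s;C,\nu)-\varphi(p_1,\dots,p_s;C,\nu_\Lambda)|\le2\,s!\,c_1^s\,e^{-mR}\ .
\ee
\end{proposition}

\begin{proof}
Put $C(w)_{aa'}=w^{d(a,a')}C_{aa'}$. This is holomorphic for $|w|<e$, with norm at most $\|C\|_*$. For $w\in[0,1]$, the function $r\mapsto w^{|r|_1}$ is the Fourier transform of a probability measure on the three-torus. So $C_0(w)$ is an average of unitary conjugates of $C_0$, and $0\le C_0(w)\le B$. Also $\|C(w)-C_0(w)\|\le\delta$.

There is therefore a bounded convex open neighbourhood $U$ of $[0,1]$, depending only on the constants, such that Proposition~\ref{propzero} applies to $(C(w),\tau\nu)$ for all $w,\tau\in U$. Thus $\varphi(p_1,\dots,p_s;C(w),\tau\nu)$ is holomorphic on $U\times U$ and bounded by $s!\,c_1^s$.

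Every term of $W^T_{C(w)}$ in \eq{mayer} is divisible by $w^\ell$. So the $w$-derivatives of $\varphi$ of order less than $\ell$ vanish at $w=0$ for small $\tau$, and by analytic continuation also for $\tau=1$. Let $\Phi$ map $U$ conformally onto the unit disc, with $\Phi(0)=0$. Schwarz's lemma gives \eq{tree} with $e^{-m}=|\Phi(1)|$.

In the difference \eq{locality}, every term of the series contains a particle outside $\Lambda$. It therefore vanishes to order at least $R$ at $w=0$, and the same argument applies.
\end{proof}

If $\nu$ and $\nu_0$ satisfy these bounds but have infinite total mass, we define $\varphi(\,\cdot\,;C,\nu)$ as the limit of $\varphi(\,\cdot\,;C,\nu_\Lambda)$ along finite sets $\Lambda\uparrow\mathcal A$. We only use this with one cell per address. The limit then exists by \eq{locality} and obeys \eq{tree}.

\section{The plane and the sphere}\label{secgeom}

\subsection*{The plane}

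The cells are the unit squares centred at $a\in\mathbb Z+i\mathbb Z$, with $x=a+\xi$ and address $a$. For an admissible potential put
\be\label{Va}
 V_a(x)=\int_{|y-a|<4}\log\frac{|x-y|^2}{|a-y|^2}\,\Delta V(y)\,dA(y)\ .
\ee
In the disc $|x-a|<4$ we have $|V_a|\le cb$, and $V=V_a+2\re g_a$ with $g_a$ holomorphic. Define $\mathcal L:\cP_M\to\mathcal K$ by encoding $fe^{-g_a}$ in each cell $a$. The discs have bounded overlap, so \eq{encode} gives $\|\mathcal L\|^2\le B$, with $B$ depending only on $b$. Put
\be\label{planedata}
 C=\mathcal L\mathcal L^*\ ,\qquad\nu(dx,n)=z_ne^{-nV_a(x)}dA(x)\quad\text{for $x$ in cell $a$ and $n\ge2$}\ .
\ee

The vector $\mathcal L^*u_{p,j}$ represents the functional $f\mapsto(fe^{-g_a})^{(j)}(x)/j!$. These functionals are triangular combinations of the $v_{x,j}^*$, with diagonal entries $e^{-g_a(x)}$. So \eq{gram} and \eq{rep} give
\be\label{dictionary}
 Z_M=Z_M^0\,\Xi(C,\nu)\ ,\qquad
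 \rho_M^T(p_1,\dots,p_s)=\varphi(p_1,\dots,p_s;C,\nu)\prod_iz_{n_i}e^{-n_iV_{a_i}(x_i)}\ .
\ee
The measure $\nu$ has infinite mass. However, $\|\mathcal L^*u_{p,j}\|^2\le c\operatorname{tr}C_{aa}$ and $\operatorname{tr}C\le BM$. So the series \eq{Xi} converges absolutely, and it is the limit of its restrictions to finite sets of cells.

Let $z\in\cU$. Obtain $\nu_0$ from $\nu$ by dropping the charges $n\ge3$ and replacing $z_2$ by the nearest point of $[0,\infty)$. If $\eps_*$ is small, then $\|\nu-\nu_0\|\le\eps/2$. This choice is uniform in $z_2$, because $\eps$ does not depend on $B'$. Proposition~\ref{propzero} applies to each finite restriction. Since $\cU$ is convex and $\Xi=1$ at $z=0$, Hurwitz's theorem proves Theorem~\ref{thmplane}(a).

Let $K$ be the reproducing kernel of $\cP_M$. The block $C_{aa'}$ encodes, in both variables, the function
\be\label{Kaa}
 K_{aa'}(\xi,\xi')=e^{-g_a(a+\xi)}\,K(a+\xi,a'+\xi')\,e^{-\overline{g_{a'}(a'+\xi')}}\ .
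\ee
In particular $\|C_{aa'}\|\le\sup_{|\xi|,|\xi'|\le2}|K_{aa'}|$.

The infinite system is defined by the same formulas, with $V=|x|^2$ and with $\cP_M$ replaced by all entire functions in $L^2(e^{-V}dA)$. Then
\[
 K(x,y)=e^{x\bar y}\ ,\qquad V_a=|\xi|^2\ ,\qquad g_a=\bar a\xi+|a|^2/2\ .
\]
Call the resulting data $(C^\infty,\nu^\infty)$. For $|\xi|,|\xi'|\le2$,
\be\label{gauss}
 |K_{aa'}(\xi,\xi')|\le\exp\big(-\tfrac12|a-a'|^2+4|a-a'|+4\big)\ ,
\ee
so $\|C^\infty\|_*<\infty$. Define $\rho^T$ by \eq{dictionary} with these data. By Proposition~\ref{propdecay}, it is holomorphic on $\cU$ if $\eps_*$ is small. It satisfies \eq{decay} because $L\le\ell+s$.

Appendix~\ref{appA} proves that $\rho_M^T\to\rho^T$ along every bulk sequence. The potential $|x|^2$ is invariant under rotations and reflections, and its translates are also bulk sequences. Hence $\rho^T$ is invariant under Euclidean motions, and Theorem~\ref{thmplane}(b) follows. Part (c) is proved in appendix~\ref{appB}, using the sphere.

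\subsection*{The sphere}

Put $h=1/M$. If the points $X,Y$ of the sphere have stereographic coordinates $x,y$, then
\[
 |X-Y|^2=\frac{|x-y|^2}{(1+h|x|^2)(1+h|y|^2)}\ ,\qquad dA(X)=\frac{dA(x)}{(1+h|x|^2)^2}\ .
\]
So the gas is \eq{ZM} with $\mu_n=z_n(1+h|x|^2)^{-n(M-n)-2}dA$. The monomials are orthogonal, with $\|x^k\|^2=M^{k+1}k!\,(M-1-k)!/M!$, and the reproducing kernel is $K(x,y)=(1+hx\bar y)^{M-1}$. Multiplying the squared norms gives the known one-component result \cite{Caillol,JMP},
\be\label{Zsphere0}
 \cZ_M(0)=\frac{e^{M^2/2}M^{M/2}}{(M!)^M}\prod_{k<M}(k!)^2\ ,\qquad
 \log\cZ_M(0)=\frac M2\log2\pi-\frac16\log M+O(1)\ .
\ee
By the Stirling and Barnes series, the $O(1)$ term has an asymptotic expansion in powers of $1/M$.

A rotation is a M\"obius map $x\mapsto x'=(\alpha x+\alpha')/(\gamma x+\gamma')$ of determinant one, and it satisfies $1+h|x'|^2=(1+h|x|^2)/|\gamma x+\gamma'|^2$. It acts on $\cP_M$ by $f(x)\mapsto(\gamma x+\gamma')^{M-1}f(x')$, which is the irreducible unitary representation of $SU(2)$ of dimension $M$. The first $n$ Taylor coefficients transform by a triangular matrix of determinant $(\gamma x+\gamma')^{n(M-n)}$. Its squared modulus compensates the change in $\mu_n$. Therefore $D_{x,n}\,\mu_n(dx)$ is covariant under rotations.

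Let $M$ be large. Cut the hemisphere $|x|\le\sqrt M$ along the unit squares, and take $e^{g_a(x)}=K(x,a)/\sqrt{K(a,a)}$. Cover the other hemisphere by a rotated copy of these cells. The address of a cell is a point of $\mathbb Z^3$ nearest to its centre on the sphere. Each address is used a bounded number of times. As before, $\cZ_M(z)/\cZ_M(0)=\Xi(C,\nu)$ with $C=\mathcal L\mathcal L^*$. On the first hemisphere,
\begin{align}
 K_{aa'}&=\frac{K(x,y)\sqrt{K(a,a)K(a',a')}}{K(x,a)\,K(a',y)}\ ,\qquad x=a+\xi\ ,\quad y=a'+\xi'\ ,\label{sphereK}\\
 \nu(dx,n)&=z_n\Big(\frac{K(x,a)K(a,x)}{K(a,a)K(x,x)}\Big)^n(1+h|x|^2)^{n(n-1)-2}\,dA\ .\label{spherenu}
\end{align}
The rotation invariant identity
\[
 \frac{|K(x,y)|^2}{K(x,x)K(y,y)}=\big(1-h|X-Y|^2\big)^{M-1}
\]
gives $|K_{aa'}|\le c\,e^{-|X-Y|^2/4}$ for $|\xi|,|\xi'|\le2$ and any two cells. It also shows that the density in \eq{spherenu} is at most $c|z_n|$. So $\|C\|_*$ is bounded uniformly in $M$. After decreasing $\eps_*$, Propositions~\ref{propzero} and~\ref{propdecay} apply for all $z\in\cU$. This proves that $\cZ_M\ne0$ and that \eq{decay} holds on the sphere.

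We now treat $h$ as a complex variable, writing $K(x,y)=(1+hx\bar y)^{1/h-1}$ in \eq{sphereK} and \eq{spherenu}. Restrict these data to the full squares with $|a|\le R$, where $R=1,2,\dots$, and call the result $(C^{h,R},\nu^{h,R})$. Let $|h|\le c_0R^{-4}$ with $c_0$ small. For $|x|,|y|\le R+2$,
\[
 K(x,y)=e^{x\bar y}\big(1+O(|h|R^4)\big)\ .
\]
Hence \eq{sphereK} and \eq{spherenu} are holomorphic in $h$, and differ from the data of the infinite plane by factors $1+O(|h|R^4)$. Together with \eq{locality}, this shows that the correlation functions on the sphere converge to $\rho^T$.

Let $z$ range over a compact subset of $\cU$. By \eq{gauss}, we can choose $c_0$ independent of $R$ so that Proposition~\ref{propdecay} applies to $(C^{h,R},\nu^{h,R})$, with $C_0$ a compression of $C^\infty$. Put
\[
 \varphi_R(h)=\varphi\big((0,n);C^{h,R},\nu^{h,R}\big)\ ,\qquad\varphi_0=0\ ,\qquad d_R=\varphi_R-\varphi_{R-1}\ .
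\]
By \eq{phibound} and \eq{locality}, $|d_R(h)|\le c\,e^{-mR}$ on the disc $|h|\le c_0R^{-4}$. Its Taylor coefficients $d_{R,j}$ and remainders therefore satisfy
\[
 |d_{R,j}|\le c\,e^{-mR}\Big(\frac{R^4}{c_0}\Big)^j\ ,\qquad
 \Big|d_R(h)-\sum_{j<J}d_{R,j}h^j\Big|\le c\,(J+1)\,e^{-mR}\Big(\frac{R^4|h|}{c_0}\Big)^J\ .
\]
Apply \eq{locality} on the sphere with $R_M=\lfloor(c_0M)^{1/4}\rfloor$, and sum these bounds. For every $J$ we obtain
\be\label{onepoint}
 \varphi\big((0,n);C,\nu\big)=\sum_{R\le R_M}d_R(1/M)+O(e^{-cR_M})=\sum_{j<J}M^{-j}\sum_{R\ge1}d_{R,j}+O(M^{-J})\ .
\ee
The coefficients are holomorphic in $z$. Finally, rotation invariance gives
\[
 \log\frac{\cZ_M(z)}{\cZ_M(0)}=M\int_0^1\sum_{n\ge2}z_n\,\varphi\big((0,n);C,\tau\nu\big)\,d\tau\ .
\]
Inserting \eq{onepoint} and \eq{Zsphere0} proves \eq{expansion} and completes the proof of Theorem~\ref{thmsphere}.

\section{An example: the binary mixture}\label{secexample}

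We now prove Theorem~\ref{thmbinary}. By Theorem~\ref{thmLY},
\be\label{product}
 \cZ_M(\zeta)=\cZ_M(0)\prod_{k=1}^{\lfloor M/2\rfloor}(1+\zeta\lambda_k)\ ,\qquad0<\lambda_1\le\lambda_2\le\cdots\ .
\ee
Appendix~\ref{appC} shows that
\be\label{lambdabounds}
 c\,(k/M)^3\le\lambda_k\le8\ .
\ee
Put $\sigma_M=M^{-1}\sum_k\delta_{\lambda_k}$. By \eq{expansion} near $\zeta=0$, the moments of $\sigma_M$ converge. So $\sigma_M$ converges weakly to a measure $\sigma$ of mass $1/2$ on $[0,8]$, and \eq{Psigma} holds. The lower bound in \eq{lambdabounds} gives $\sigma_M([0,\eta])\le c\,\eta^{1/3}$. Hence $\sigma$ has no atom at $0$, and $\log\lambda$ is uniformly integrable for the measures $\sigma_M$. The formulas
\[
 \rho_2=\int\frac{\zeta\lambda}{1+\zeta\lambda}\,d\sigma\ ,\qquad\chi=\int\frac{\zeta\lambda}{(1+\zeta\lambda)^2}\,d\sigma
\]
show that $\chi>0$ and that $\rho_2$ increases from $0$ to $1/2$. Since $f'=\log\zeta$, the function $f$ is analytic and $f''=1/\chi$.

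By \eq{product}, the number of double charges at fugacity $\zeta$ has the law of a sum of independent Bernoulli variables. By \eq{expansion} and Cauchy's estimates, its mean is $M\rho_2+O(1)$ and its variance is $M\chi+O(1)$. Such sums obey the local limit theorem whenever the variance diverges \cite{Bender}. So the value $N_2=M\rho_2$ has probability $(2\pi M\chi)^{-1/2}(1+o(1))$. This probability equals $\zeta^{N_2}\cZ_{\rm C}(N_1,N_2)/\cZ_M(\zeta)$, which proves \eq{canonical}.

For $M=2N$ the leading coefficient of \eq{product} is $\cZ_{\rm C}(0,N)$. By uniform integrability,
\[
 \lim_{N\to\infty}\frac{\log\cZ_{\rm C}(0,N)}{2N}=\frac12\log2\pi+\int\log\lambda\,d\sigma\ .
\]
With $\lambda=4(1-\cos\theta)$ we have $\log\lambda=\log2-2\sum_kk^{-1}\cos k\theta$. The partial sums are bounded by $c\,(1+|\log\lambda|)$, so we may integrate term by term. This gives \eq{beta8}.

To find the moments of $\sigma$, expand the density $\rho_2$ of the infinite system by \eq{mayer}. We get
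\be\label{moments}
 \int\lambda^k\,d\sigma=\frac{(-1)^{k-1}}{(k-1)!}\int W^T(0,x_2,\dots,x_k)\prod_{i=2}^kdA(x_i)\ ,
\ee
where $W^T$ is the connected part of
\[
 W(x_1,\dots,x_k)=e^{-2\sum_i|x_i|^2}\det\left[e^{x_i\bar x_j}\begin{pmatrix}1&x_i\\ \bar x_j&1+x_i\bar x_j\end{pmatrix}\right]_{i,j=1}^k\ .
\]
This completes the proof of Theorem~\ref{thmbinary}.

For instance, $W(0)=1$, and $W(0,x)=1-(2+t^2)e^{-t}+e^{-2t}$ with $t=|x|^2$. The first two moments of $\sigma$ are therefore $1$ and $7/2$, and the series \eq{beta8} begins $\frac12\log4\pi-\frac12+\frac1{16}+\cdots$. Jensen's inequality for the probability measures $\lambda\,d\sigma$ and $2\,d\sigma$ bounds the equation of state at every fugacity $\zeta>0$:
\[
 \frac{\zeta}{1+\frac72\zeta}\le\rho_2(\zeta)\le\frac{\zeta}{1+2\zeta}\ .
\]

\appendix

\section{General potentials}\label{appA}

Let $V_M$ be a bulk sequence, with kernels $K_M$ and data $(C^M,\nu^M)$ as in \eq{planedata}. Fix $z\in\cU$. The kernel may decay slowly along the edge of the droplet, so we cannot apply Proposition~\ref{propdecay} to $C^M$. We use Proposition~\ref{propzero} instead. We may assume that $\nu^M$ is finite, by restricting it to a set of cells that grows sufficiently fast with $M$.

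\emph{Local convergence.} On any fixed disc, $V_M=|x|^2+2\re H_M+o(1)$ uniformly, with $H_M$ holomorphic. The functions $e^{-H_M(x)}K_M(x,y)e^{-\overline{H_M(y)}}$ are holomorphic in $x$ and $\bar y$. The one-component density is $K_M(x,x)e^{-V_M(x)}$, so on the diagonal they tend to $e^{|x|^2}$. By Cauchy--Schwarz they form a normal family. Such a function is determined by its diagonal, so they tend to $e^{x\bar y}$.

Also, by \eq{Va}, $V_{M,a}\to|\xi|^2$ uniformly in each cell. Hence $\nu^M\to\nu^\infty$ in total variation in each cell. With a suitable choice of the imaginary constants in the functions $g_a$, which do not affect $W_C$, each block of $C^M$ converges in norm to that of $C^\infty$.

\emph{Tails.} The reproducing property gives $\int|K_M(x,y)|^2e^{-V_M(y)}dA(y)=K_M(x,x)$. Subtracting the integral over $|y|\le R$, we find, locally uniformly in $x$,
\[
 \int_{|y|>R}|K_M(x,y)|^2e^{-V_M(x)-V_M(y)}dA(y)\longrightarrow\int_{|y|>R}e^{-|x-y|^2}dA(y)\ .
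\]
Apply \eq{encode} to \eq{Kaa} in both variables to bound the Hilbert--Schmidt norms of the blocks. It follows that for every finite set $\Lambda$ of cells and every $\eta>0$ there is a finite $\Lambda'\supset\Lambda$ with
\be\label{tight}
 \|(I-1_{\Lambda'})\,C^M1_\Lambda\|\le\eta\qquad\text{for all large } M\ .
\ee

\emph{Convergence of $\varphi$.} Fix $p_1,\dots,p_s$. By Proposition~\ref{propzero}, $\varphi(p_1,\dots,p_s;C^M,\tau\nu^M)$ is holomorphic and uniformly bounded for $\tau$ near $[0,1]$. By Vitali's theorem it suffices to prove convergence of each Taylor coefficient $\varphi^{(N)}(C^M,\nu^M)$ in \eq{mayer}. By the same proposition and Cauchy's estimates, $\varphi^{(N)}(C,\nu^M)$ and $\varphi^{(N)}(C,\nu^M_\Lambda)$ are Lipschitz in $C$ on the ball $\|C-C^M\|\le\delta$, uniformly in $M$ and $\Lambda$.

Choose finite sets $\Lambda_0\subset\dots\subset\Lambda_N$ such that $\Lambda_0$ contains all the $p_i$, and \eq{tight} holds for each consecutive pair. With $\Lambda_{-1}=\emptyset$, put
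\[
 E=\sum_{j=0}^{N-1}(I-1_{\Lambda_{j+1}})\,C^M\,1_{\Lambda_j\setminus\Lambda_{j-1}}\ ,\qquad\tilde C=C^M-E-E^*\ .
\]
Then $\|\tilde C-C^M\|\le2N\eta$. For $j<N$, the operator $\tilde C$ does not connect $\Lambda_j$ to the complement of $\Lambda_{j+1}$. So in every nonzero term of $W^T_{\tilde C}(p_1,\dots,p_s,q_1,\dots,q_N)$ all particles lie in $\Lambda_N$. Thus $\varphi^{(N)}(\tilde C,\nu^M)=\varphi^{(N)}(\tilde C,\nu^M_\Lambda)$ for every finite $\Lambda\supset\Lambda_N$. For small $\eta$ and large $M$ this gives
\[
 |\varphi^{(N)}(C^M,\nu^M)-\varphi^{(N)}(C^M,\nu^M_\Lambda)|\le c\,\eta\ ,
\]
with $c$ independent of $M$, $\Lambda$ and $\eta$. By local convergence the second term tends to $\varphi^{(N)}(C^\infty,\nu^\infty_\Lambda)$. Let $M\to\infty$, then $\Lambda\uparrow\mathcal A$, then $\eta\to0$. We conclude that $\rho^T_M\to\rho^T$. The convergence is bounded by \eq{phibound}.

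\section{Sum rules and charge fluctuations}\label{appB}

Let $z\in\cU$ have nonnegative entries. By \eq{phibound}, the $s$-point correlation functions are at most $s!\,c^s$, uniformly in $M$. Their convergence therefore implies convergence in law.

On the sphere, $\log Z_M$ increases by $M\log t$ under $\mu_n\to t^n\mu_n$. Differentiating this identity at $t=1$, and then $s$ times with respect to $\mu$, gives \eq{neutral} at finite $M$. The uniform decay in Theorem~\ref{thmsphere} lets us pass to the limit.

For \eq{SL}, centre the sphere at the origin, and let $\hat X_i$ be the unit vector pointing to particle $i$. Let $t_i$ be its third component. On the unit sphere, the vector field $\nabla t$ has divergence $-2t$ and squared length $1-t^2$. When all particles flow along it, $\log|\hat X_i-\hat X_j|^2$ has derivative $-(t_i+t_j)$. Put $F=\sum n_it_i$ and $F_1=\sum(2-n_i^2)t_i$. Integration by parts gives
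\[
 \frac{2M}3=\Big\langle\sum_in_i(1-t_i^2)\Big\rangle=\Big\langle F\sum_i\big(n_i(M-n_i)+2\big)t_i\Big\rangle=M\langle F^2\rangle+\langle FF_1\rangle\ .
\]
Both $F$ and $F_1$ have mean zero, and $\langle F_1^2\rangle=O(M)$ by \eq{decay}. Hence $\langle F^2\rangle\to2/3$. Let $S_M$ be the analogue of $S$ on the sphere. Rotation invariance and \eq{neutral} give
\[
 3\langle F^2\rangle=-\frac12\iint|\hat X-\hat Y|^2S_M(X,Y)\,dA\,dA=-2\int|X-Y|^2S_M(X,Y)\,dA(X)\ .
\]
Letting $M\to\infty$ proves \eq{SL}.

The statement on fluctuations follows by the argument of Martin and Yalcin \cite{MY}. Let $\mathcal Q$ be the charge in a disc $\Omega$ of radius $R$. Its cumulant of order $s\ge2$ is a finite sum of integrals of truncated functions. By \eq{neutral}, it equals minus the corresponding expression with $s-1$ copies of $\Omega$ and one copy of the complement of $\Omega$. Each term then has one point inside the disc and one outside, so it is $O(R)$ by \eq{decay}. For $s=2$,
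\[
 \frac{\operatorname{Var}\mathcal Q}R=-\int S(x)\,\frac{\operatorname{area}\big(\Omega\setminus(\Omega+x)\big)}{\pi R}\,dA(x)\longrightarrow\kappa=-\frac2\pi\int|x|\,S(x)\,dA(x)\ .
\]
By \eq{neutral}, the structure factor of the charge is $\hat S(k)=\int(\cos k\cdot x-1)\,S(x)\,dA$. It is nonnegative, and $\hat S(k)\sim|k|^2/4$ at the origin by \eq{SL}. Since $\int(1-\cos k\cdot x)|k|^{-3}d^2k=2\pi|x|$, we get
\[
 \kappa=\frac1{\pi^2}\int\frac{\hat S(k)}{|k|^3}\,d^2k>0\ .
\]
The cumulants of $\mathcal Q/\sqrt R$ of order $s\ge3$ tend to zero, which proves asymptotic normality.

\section{Bounds on the zeros}\label{appC}

We prove \eq{lambdabounds}.

\emph{Lower bound.} Let $N_1\ge2$. Partition the sphere into at most $N_1/2$ sets of diameter at most $\varrho$, where $\varrho^2=cM/N_1$. A set containing $j$ unit charges contains at least $j-1$ pairs of them. So every configuration has at least $N_1/2$ pairs of unit charges within distance $\varrho$. For such a pair $X,X'$, with the other particles at $Y_i$,
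\[
 |X-X'|^2\prod_i|X-Y_i|^{2n_i}|X'-Y_i|^{2n_i}\le\frac{\varrho^2}2\Big(\prod_i|X-Y_i|^{4n_i}+\prod_i|X'-Y_i|^{4n_i}\Big)\ .
\]
The products on the right are the weights of a double charge at $X$ and at $X'$. A cap of chordal radius $\varrho$ has $dA$-measure at most $\varrho^2$. Summing over pairs and integrating, we get
\[
 N_1\,\cZ_{\rm C}(N_1,N_2)\le\varrho^4\,(N_2+1)\,\cZ_{\rm C}(N_1-2,N_2+1)\ .
\]
So the ratio of these two partition functions is at most $c\,(M/N_1)^3$.

The $k$th elementary symmetric function $e_k$ of the numbers $1/\lambda_i$ is the ratio of the coefficients of $\zeta^{\lfloor M/2\rfloor-k}$ and $\zeta^{\lfloor M/2\rfloor}$ in \eq{product}. Therefore
\[
 \lambda_k^{-k}\le e_k\le\prod_{j=1}^kc\,(M/j)^3\le(cM/k)^{3k}\ ,
\]
which is the lower bound.

\emph{Upper bound.} Let $\omega=\int D_{x,2}\,d\mu_2$ at $\zeta=1$, acting on $\cF$, and put $F=e^{-\omega}\det G$. By homogeneity, $F(G)$ is $i^M$ times the value of $e^\omega\det$ at $-iG$. So by Lemma~\ref{lemhalf}, $F(G)\ne0$ when $(G-G^*)/i>0$. Also $F$ is real on Hermitian operators, and
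\[
 F(tI)=t^M\prod_k(1-\lambda_k/t^2)\ .
\]

Let $t>\sqrt{\max\lambda_k}$, and let $u,v$ be orthonormal. The function $F(tI+\alpha uu^*+\alpha'vv^*)$ is affine in each of $\alpha,\alpha'$, with real coefficients. By Hurwitz's theorem it has no zeros with $\im\alpha>0$ and $\im\alpha'>0$. Solving for $\alpha'$ shows that at $G=tI$
\be\label{rayleigh}
 F\,\pat_{uu^*}\pat_{vv^*}F\le(\pat_{uu^*}F)(\pat_{vv^*}F)\ .
\ee
The polynomial $F$ is invariant under conjugation by rotations. By Schur's lemma, at $G=tI$ we have
\[
 \frac{\pat_{uu^*}F}F=g(t):=\frac1M\frac d{dt}\log F(tI)
\]
for every unit vector $u$. At $x=0$ the vectors $v_{0,0}$ and $v_{0,1}$ are orthogonal, with squared norms $1$ and $1-h$. So \eq{rayleigh} and covariance give $\omega F/F\le Mg^2$ at $G=tI$.

Since $\omega$ lowers the degree by two, Euler's identity reads $t\frac d{dt}F(tI)=MF+2\omega F$. Hence
\[
 t\,g(t)\le1+2g(t)^2\ .
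\]
As $t$ decreases from $\infty$ to $\sqrt{\max\lambda_k}$, the function $g$ passes continuously from $0$ to $\infty$. At a point where $g=1/\sqrt2$, the inequality gives $t\le2\sqrt2$. Thus $\max\lambda_k\le8$.

\end{document}
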